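# THE NUMBER OF MASTER PROBLEMS IN A DECOMPOSITION METHOD FOR QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Best and Ritter extended Rosen's partitioning method to convex quadratic programs and showed that it is finite. We determine its worst-case order on solvable, nondegenerate problems with $p$ strictly convex blocks of at most $m$ constraints each and $d$ coupling variables. For fixed $d\ge1$ and $m\ge9$, the worst case is $\Theta(p^d)$ quasi-stationary points and $\Theta(p^{d+1})$ master problems. When $d$ grows, the method can take exponential time with blocks of constant size and a diagonal Hessian.

AMS Subject Classification: 90C20, 90C06, 90C60.

Key Words: Quadratic programming, decomposition, worst-case analysis.

## SIGNIFICANCE AND EXPLANATION

Many large problems fall into small independent blocks once a few coupling variables are fixed. Minimizing over the blocks leaves a convex function of the coupling variables, which has $O(p^d)$ quadratic pieces for fixed $d$ and $m$. One might expect a descent method to meet few of these pieces. We show that the method of Best and Ritter can require as many quasi-stationary points as this count allows, up to a constant factor. It can also spend order $p$ master problems on each of them.

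## 1. Introduction

The subject of this paper is the problem

$$\min\Big\{\sum_{i=1}^pF_i(x_i)+F_0(y)\ \Big|\ a_\nu'x_i+b_\nu'y\le\beta_\nu\ (\nu\in N_i,\ 1\le i\le p),\ \ b_\nu'y\le\beta_\nu\ (\nu\in N_0)\Big\}.\tag{1}$$

Here $y$ is a $d$-vector, a prime indicates a transpose, each $F_i$ is a convex quadratic function with Hessian $C_i$, and $|N_i|\le m$ for $i\ge1$. We assume that (1) has an optimal solution. We also assume that it is nondegenerate: at every feasible point the gradients of the active constraints are linearly independent.

Best and Ritter [1, Section 5], generalizing Rosen [8], solve (1) by a sequence of master problems in $y$. These are grouped into *cycles*, each ending at a quasi-stationary point. We ask how many cycles and master problems can be needed.

Let $K$ and $M$ be the largest numbers of cycles and master problems, over all starting points and all such problems with $C_1,\dots,C_p$ positive definite. For $m\ge9$, $p\ge8d$ and $r=\lfloor(m-9)/2\rfloor$, we prove

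$$\tfrac12\,2^{r(d-1)}\Big(\frac p{8d}\Big)^{d}\le K\le3\Big(\frac{6m4^mp}{d}\Big)^d,\tag{2}$$

$$\tfrac12\,2^{r(d-1)}\Big(\frac p{8d}\Big)^{d+1}\le M\le3(mp+1)\Big(\frac{6m4^mp}{d}\Big)^d.\tag{3}$$

For fixed $m\ge9$ this gives $K=(\Theta(p/d))^d$ and $M=(\Theta(p/d))^{d+1}$, with constants independent of $d$. For $d\ge2$ it also shows that exponential dependence on $m$ is unavoidable.

To our knowledge, only finite termination was known for this method. Černý, Hladík and Rada [2] bound a related method for piecewise linear functions by counting the cells of an arrangement. Our upper bound uses the same standard idea, but (3) shows that here the number of cells does not bound the number of master problems. Exponential examples are known for the simplex method [7], and for Wolfe's minimum norm point method and the Lawson–Hanson method [3, 4]. Those methods release one constraint at a time, whereas the present one may re-solve all its subproblems at once.

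Two ideas in our examples are borrowed. Making an improvement algorithm simulate a counter is familiar from Friedmann [6]. Encoding a circuit by squared residuals with geometrically decreasing weights appears in Fearnley, Goldberg, Hollender and Savani [5].

Section 2 states the method and proves the upper bounds. The examples are motivated in Section 3, defined in Section 4 and analyzed in Section 5.

## 2. The Method and an Upper Bound

A set $J\subset N_i$ is a *working set* if the $a_\nu$, $\nu\in J$, are linearly independent and $C_i$ is positive definite on their orthogonal complement. Minimizing $F_i$ with the constraints in $J$ as equalities gives a unique point $x_i^J(y)$ and unique multipliers $\tau_\nu^J(y)$, all affine in $y$. This is the substitution (23) of [1].

We call $J$ *feasible* at $y$ if $x_i^J(y)$ satisfies all constraints of block $i$. It is *optimal* at $y$ if, in addition, $\tau^J(y)\ge0$. We assume that solving a subproblem, that is, minimizing over one block with $y$ fixed, returns an optimal working set. This is automatic if $C_i$ is positive definite. For a linear block it means that an optimal basis is returned.

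The method starts from a feasible $y$ and optimal working sets $J_1,\dots,J_p$.

**Step 1.** Substitute $x_i=x_i^{J_i}(y)$ in (1) and solve the resulting master problem in $y$. Move to its solution. Let $I_i$ be the set of active constraints in $N_i\setminus J_i$.

**Step 2.** Add elements of $I_i$ to each $J_i$ for as long as the $a_\nu$ remain independent. If some $J_i$ has grown, go to Step 1.

**Step 3.** The current point is quasi-stationary, that is, it minimizes the objective with all active constraints held as equalities. The cycle ends here. Stop if all multipliers $\omega_\nu$ of this point are nonnegative. Otherwise, in every block having a negative multiplier, let $k\in J_i$ have the smallest one. Exchange $k$ for some $\mu\in I_i$ if this leaves the $a_\nu$ independent. If there is no such $\mu$, re-solve the subproblem. Go to Step 1.

In Step 3 we can write $-a_\mu=\sum_{\nu\in J_i}\rho_{\mu\nu}a_\nu$ for $\mu\in I_i$. By [1, (25)–(31)], the multipliers of constraints outside the working sets are nonnegative, and

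$$\omega_\nu=\tau_\nu^{J_i}(y)+\sum_{\mu\in I_i}\omega_\mu\rho_{\mu\nu},\qquad\nu\in J_i.\tag{4}$$

The case in which $I_i\ne\emptyset$ but all pivots $\rho_{\mu k}$ vanish is not discussed in [1]. Since then $\omega_k=\tau_k^{J_i}(y)$, we have treated it like $I_i=\emptyset$. It does not occur in our examples.

Let $y^t$ and $\Phi_t$ be the coupling vector and the objective value on reaching Step 3 in cycle $t$. The following fact is stated in [1]. We include a proof that covers the extra case.

**Lemma 1**

If the method does not stop in cycle $t$, then $\Phi_{t+1}<\Phi_t$.

Proof:

No step increases the objective. If a block is re-solved, then all $\rho_{\mu k}$ vanish and $\tau_k^{J_i}(y)<0$. Thus $x_i$ can be moved off constraint $k$, keeping the other active constraints active, so as to decrease $F_i$. Re-solving therefore gives a strict decrease.

Otherwise only exchanges occur. They preserve the current point and the span of each working set. Let $k$ be a removed constraint. By nondegeneracy and $\omega_k<0$, there are better feasible points $(\tilde x,\tilde y)$ arbitrarily nearby at which all active constraints except $k$ remain active. Replace each $\tilde x_i$ by $x_i^{J_i}(\tilde y)$, using the new $J_i$. This does not increase the objective. It does not change the slack of a previously active constraint, whose vector $a_\nu$ lies in the span of the working set. The other constraints hold by continuity. Hence the next master problem has value less than $\Phi_t$. ∎

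**Theorem 2**

Under the above assumptions, if $p\ge d$, the method performs at most $3(6m4^mp/d)^d$ cycles. Each contains at most $mp+1$ master problems, and exactly one if all blocks are linear.

Proof:

The second assertion is immediate from Step 2.

For each block and each of its working sets, list the multipliers and the remaining slacks. This gives at most $H=pm2^m$ affine functions of $y$. Divide $\mathbb R^d$ into classes according to their signs. The classes are the faces of a hyperplane arrangement, so their number is at most

$$\sum_{k=0}^d2^k\binom Hk\le(2eH/d)^d.$$

Feasibility and optimality of a working set depend only on the class of $y$.

Call a block *exceptional* at $y$ if, for some feasible working set $J$, a constraint $\mu\notin J$ with $a_\mu\in\operatorname{span}\{a_\nu\mid\nu\in J\}$ is active. This also depends only on the class. At a feasible $y$, at most $d$ blocks are exceptional. Indeed, choose the corresponding $x_i$ simultaneously. Each exceptional block supplies a nontrivial combination of its active gradients with zero $x$-part. Any $d+1$ such vectors are dependent, which would contradict nondegeneracy.

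A block that is not exceptional has $I_i=\emptyset$ in Step 3. By (4), it leaves that step with an optimal working set.

Label each nonterminal cycle $t$ by the class of $y^t$ and the working sets with which the exceptional blocks leave Step 3. Suppose that $t<t'$ have the same label. Then $y^{t'}$ is feasible for the first master problem of cycle $t+1$. Its value in that problem equals the objective value just after Step 3 of cycle $t'$. This is because the exceptional blocks have the same working sets, and the other blocks are optimal at $y^{t'}$ in both cases. Hence $\Phi_{t+1}\le\Phi_{t'}$, and Lemma 1 gives $t'=t+1$.

Every label thus occurs at most twice. The number of cycles is at most $1+2\cdot2^{md}(2eH/d)^d$, which implies the stated bound. ∎

## 3. General Description of the Examples

Write $y=(z,u_1,\dots,u_{d-1})$. The coordinates will be the digits of a counter which advances once per cycle. The lowest digit $z$ oscillates about zero with decreasing amplitude, and is restored whenever the higher digits advance.

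The examples exploit the fact that no constraint leaves a working set during a cycle. One consequence is that a master problem can overshoot the true minimum. Consider the following block, with scalar parameter $\zeta$:

$$\min\{\tfrac12(x_1^2+x_2^2+x_3^2)\mid x_1+x_2+x_3\ge14+\zeta,\ \ x_2+2x_3\ge25,\ \ x_3\le13\}.\tag{5}$$

**Lemma 3**

a) For $\zeta>25$, the only optimal working set of (5) is $\{1,3\}$. It contributes the function $\frac14(\zeta+1)^2+\frac{169}2$ and the constraint $\zeta\ge-3$ to a master problem.

b) For $\zeta<1$, the only optimal working set is $\{2\}$. It contributes a constant function and the constraint $\zeta\le1$.

Proof:

For $\{1,3\}$ we have

$$x'=\Big(\frac{\zeta+1}2,\frac{\zeta+1}2,13\Big)=\frac{\zeta+1}2(1,1,1)-\frac{\zeta-25}2(0,0,1),$$

and the remaining slack is $(\zeta+3)/2$. For $\{2\}$ we have $x'=5(0,1,2)$, and the remaining slacks are $1-\zeta$ and $3$. In the stated ranges these multipliers and slacks are positive. Uniqueness follows because the three gradients are independent. ∎

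Starting at $\zeta=26$, this block sends the master solution to $\zeta=-1$. Once re-solved there, it has no effect while $\zeta<1$. Scaled copies of (5), called *clocks*, will take over from one another and produce the oscillation of $z$.

The other digits are controlled by *gates*. A gate computes a few binary switches when its subproblem is solved, and these stay frozen throughout the next cycle. Depending on them, the gate either imposes a linear inequality on $y$ or has negligible effect.

The main difficulty is to hold a digit still. A constraint which stops $u_l$ in one cycle is passed slightly before the cycle ends, so it cannot stop $u_l$ in the next. We therefore alternate between two constraints, tilted in opposite directions with respect to $z$. The oscillation of $z$ brings the iterate back behind each of them just when it is needed.

Finally, *markers* placed near $z=0$ force many master problems in every oscillation.

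## 4. Detailed Formulation of the Examples

Fix integers $d\ge1$, $r\ge0$ and an even $q\ge2$. Put

$$n=q-1,\qquad U=2^rq-1,\qquad N=dU,\qquad B=U+5,\qquad z_i=(-1/26)^i\quad(0\le i\le n).$$

Let $G=\{z_0,\dots,z_n\}\times\{0,\dots,U\}^{d-1}$. Number its points $g_0,\dots,g_L$ by giving $(z_i,u)$ the index $i+q\sum_l(U+1)^{l-1}u_l$. Thus

$$L=2^{r(d-1)}q^d-1.$$

Since $n$ is odd, $z$ changes sign from each point to the next.

Let $\varepsilon>0$ be small, and put $\theta=\varepsilon^{n+1}$ and $\eta=\varepsilon^{n+2}$. All $O$-terms below refer to $\varepsilon\to0$ with $d,q,r$ fixed. We take $N_0=\emptyset$ and

$$F_0(y)=-\sum_{l=1}^{d-1}\gamma_lu_l+\frac\theta2y'y,\qquad\gamma_l=(2N)^l.$$

**Clocks.** For $i=0,\dots,n-1$, clock $i$ is the block (5) with its objective multiplied by $\varepsilon^{i+1}$ and with $\zeta=\zeta_i(z)=26z/z_i$. Note that $\zeta_i(z_i)=26$ and $\zeta_i(z_{i+1})=-1$.

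**Markers.** For $j=1,\dots,n$, put $\xi_j=j|z_n|/q$. There are two scalar blocks with objective $\theta x^2/2$. One has the single constraint $x\ge z-\xi_j$, and the other has $x\ge\xi_j-z$.

**Gates.** For $l=1,\dots,d$, put

$$E_l(y)=z-z_n+\sum_{j<l}(u_j-U).$$

At points of $G$ with $z<0$ we have $E_l\le0$, with equality exactly when $z=z_n$ and $u_1=\dots=u_{l-1}=U$. For $\alpha=0,\dots,q-1$, let $P_\alpha$ be the interval $[2^r\alpha,\,2^r(\alpha+1)-1]$.

Each gate has a trigger and an affine function $W$, as follows. Here $1\le l\le d-1$, and $V$ is defined below.

| Gate | Trigger | $W$ |
|---|---|---|
| hold $(l,\alpha,+)$ | $z>0,\ u_l\in P_\alpha$ | $u_l-V-\theta z$ |
| hold $(l,\alpha,-)$ | $z<0,\ E_l<0,\ u_l\in P_\alpha$ | $u_l-V+\theta z$ |
| advance $(l,\alpha)$ | $z<0,\ E_l\ge0,\ u_l\in P_\alpha\cap[0,U-1]$ | $u_l-V-1+(1-z+\sum_{j<l}u_j)/N$ |
| reset $(l)$ | $z<0,\ E_{l+1}\ge0$ | $-u_l$ |
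| rewind | $z<0,\ E_1\ge0$ | $z-1$ |

A gate is *armed* at $g\in G$ if its trigger holds at $g$. After scaling, and repeating conditions if necessary, each trigger can be written on $G$ as $f_1,\dots,f_4\le0$, where the $f_h$ are affine and integer valued on $G$. The gate has switch variables $s_1,\dots,s_4$, for which we define $T_h=4f_h(y)-2$.

Hold and advance gates have $r$ further switches $s_5,\dots,s_{r+4}$. With $\pi_h=2^{r+4-h}$, define for these

$$T_h=4\Big(u_l-2^r\alpha-\sum_{5\le j<h}\pi_js_j-\pi_h\Big)+2,\qquad V=2^r\alpha+\sum_{h\ge5}\pi_hs_h.$$

For $g\in G$, define a binary vector $s(g)$ recursively by setting $s_h(g)=0$ if $T_h\le-2$ and $s_h(g)=1$ if $T_h\ge2$. By integrality, one of these alternatives always holds. The gate is armed exactly when $s_1(g)=\dots=s_4(g)=0$. In an armed hold or advance gate, the other switches are the binary digits of $u_l(g)-2^r\alpha$, so that $V=u_l(g)$.

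The gate has one more variable $v$, and is the block

$$\min\Big\{\frac\theta2\sum_h\delta^h(s_h-T_h)^2+\frac{v^2}{2\eta}\ \Big|\ 0\le s_h\le1\text{ for all }h,\ \ v\ge W-B(s_1+\dots+s_4)\Big\}.\tag{6}$$

For fixed $y$, the map $s\mapsto(s_h-T_h)_h$ is triangular with unit diagonal. Taking these residuals and $v$ as the block variables puts (6) in the form (1), with a diagonal positive definite Hessian. There are at most $r+5$ variables and $2r+9$ constraints.

At $(g,s(g))$, the derivative of the objective with respect to $s_h$ is $\theta\delta^h(s_h-T_h+O(\delta))$ as $\delta\to0$. Fix $\delta>0$, independent of $\varepsilon$, so small that for all gates and all $g\in G$ this derivative is positive when $s_h(g)=0$ and negative when $s_h(g)=1$.

**Lemma 4**

Each $g\in G$ has a neighborhood, independent of $\varepsilon$, with the following property. If $y$ lies in it and

$$W(y,s(g))<B\,(s_1(g)+\dots+s_4(g)),\tag{7}$$

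then the only optimal working set of (6) consists of the bounds $s_h=s_h(g)$.

This working set contributes to the master problem the weak form of (7), and $\theta$ times a quadratic function independent of $\varepsilon$. If the gate is armed and its last constraint is added to the working set, then the inequality $W\le0$ is replaced by the objective term $W^2/(2\eta)$.

Proof:

The signs of the derivatives persist near $g$. Hence $s=s(g)$, $v=0$ satisfies the optimality conditions, with positive multipliers on the active bounds and with the last constraint inactive. The other assertions follow by substituting $s=s(g)$ together with $v=0$ or $v=W$. ∎

We record two more properties. First, let $Y=\{y\mid|z|\le2,\ |u_l|\le U+2\text{ for all }l\}$. Inspection of the table gives

$$W\le U+4<B\qquad\text{for }y\in Y,\ s\text{ binary and }\theta\le1.\tag{8}$$

Second, in every block, the vectors $a_\nu$ of simultaneously active constraints are independent. The problem is therefore nondegenerate, and Step 2 always adds all of $I_i$. A cycle ends exactly when the master solution has no active constraint outside the working sets. No exchange is ever made, and all working sets are optimal after Step 3.

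## 5. The Lower Bound

We say that a point $y$, depending on $\varepsilon$, is *close* to $g\in G$ if

$$y=g+O(\varepsilon)\qquad\text{and}\qquad u_l\le u_l(g)+O(\eta)\quad\text{for all }l.$$

**Lemma 5**

Let $t<L$. Suppose a cycle starts close to $g_t$ with optimal working sets. For sufficiently small $\varepsilon$, it ends close to $g_{t+1}$ and contains at least $q$ master problems.

Proof:

Write $g=g_t$, let $z_i$ be its first coordinate, and let $\sigma$ be the sign of $z_i$. There are two cases.

*Case A: $i<n$.* One hold gate is armed for each $l$, and no other gate is armed.

*Case B: $i=n$.* Let $k$ be the first index with $u_k(g)<U$. The armed gates are the rewind gate, the reset gates for $l<k$, one advance gate for $k$, and one hold gate for each $l>k$.

We first check (7) at the starting point. For unarmed gates it follows from (8). For an armed hold gate, closeness gives $W\le O(\eta)-\theta|z|<0$. For armed reset, rewind and advance gates, $W$ tends respectively to

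$$-U,\qquad z_n-1,\qquad-1+\frac{1-z_n+(k-1)U}{dU},$$

and these numbers are negative. Thus Lemma 4 applies to all gates, and the switches remain fixed throughout the cycle.

For $l=1,\dots,d-1$, let $w_l$ be the function $W$ of the armed gate for digit $l$. The equations for the $w_l$ are triangular in $u$, so $(z,w_1,\dots,w_{d-1})$ is an affine coordinate system. Substitution gives

$$\sum_l\gamma_lu_l=\sum_l\lambda_lw_l+(\kappa+O(\theta))z+\text{constant}.$$

In Case A, $\lambda_l=\gamma_l$ and $\kappa=0$. In Case B,

$$\lambda_l=\gamma_k/N-\gamma_l\quad(l<k),\qquad\lambda_l=\gamma_l\quad(l\ge k),\qquad\kappa=\gamma_k/N.$$

All $\lambda_l$ are positive. In Case B we also give the rewind gate the index $0$ and write $w_0=z-1$.

Let $\mathcal A$ index the armed gates whose last constraint has entered the working set. As long as no unarmed gate has changed its working set, the master objective is, up to a constant,

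$$Q=-\sum_{l\ge1}\lambda_lw_l-\kappa z+\sum_{j=0}^{n-1}\varepsilon^{j+1}\varphi_j(z)+\frac1{2\eta}\sum_{l\in\mathcal A}w_l^2+\theta R(z,w).\tag{9}$$

Here $\varphi_j$, the contribution of clock $j$, belongs to a finite list of quadratic functions independent of $\varepsilon$. The quadratic function $R$ has bounded coefficients. The constraints are those of the unarmed gates, $w_l\le0$ for the armed gates outside $\mathcal A$, and $z\in Z$. The closed interval $Z$ comes from the clocks and markers, and contains the current value of $z$.

Put $S=\{z\mid-2\le\zeta_i(z)\le27\}$ in Case A and $S=[-1,2]$ in Case B. Choose a constant $c$ larger than every $\lambda_l$, and let

$$D=\{(z,w)\mid z\in S,\ |w_l|\le c\eta\text{ for }l\ge1\}.$$

For small $\varepsilon$ we have $D\subset Y$. By (8), the constraints of the unarmed gates hold strictly on $D$. In Case A we also have $\zeta_i>-3$ on $S$, and $\zeta_j=(-1/26)^{i-j}\zeta_i<1$ on $S$ for $j<i$. Thus clock $i$ starts as in Lemma 3a), the earlier clocks start as in Lemma 3b), and their master constraints hold strictly on $D$.

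We claim that every master solution in the cycle lies in the interior of $D$. Suppose this holds for all preceding ones. Then the unarmed gates, and in Case A the clocks $j\le i$, still have their initial working sets. Moreover, the current $z$ is interior to $S$. On $D$, equation (9) gives

$$\frac{\partial Q}{\partial w_l}=-\lambda_l+\chi_l\frac{w_l}\eta+O(\theta)\qquad(l\ge1),$$

where $\chi_l=1$ if $l\in\mathcal A$ and $\chi_l=0$ otherwise. It also gives

$$\frac{\partial Q}{\partial z}=\begin{cases}\varepsilon^{i+1}\Big(\dfrac{z-z_{i+1}}{2z_{i+1}^2}+O(\varepsilon)\Big)&\text{in Case A},\\[3mm]-\kappa+\chi_0\dfrac{z-1}\eta+O(\varepsilon)&\text{in Case B}.\end{cases}\tag{10}$$

In each coordinate, the derivative is negative on the lower face of $D$. On the upper face, either the derivative is positive or the face is infeasible. The feasible part of $D$ is a nonempty compact product of intervals, and each of them contains an interior point of the corresponding interval of $D$. Hence the minimizer of $Q$ on this set is interior to $D$. By strict convexity it is the master solution, and the claim follows.

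In the last master problem of the cycle no constraint is active, so $\partial Q/\partial z=0$. In Case A, (10) and $w_l=O(\eta)$ give

$$z=z_{i+1}+O(\varepsilon),\qquad u_l=u_l(g)+\theta\sigma z+O(\eta).$$

Now $\sigma z<0$, so this point is close to $g_{t+1}$. In Case B, (10) forces $\chi_0=1$ and $z=1+O(\eta)$. Consequently

$$u_l=O(\eta)\quad(l<k),\qquad u_k=u_k(g)+1+O(\eta),\qquad u_l=u_l(g)-\theta z+O(\eta)\quad(l>k).$$

This point is also close to $g_{t+1}$.

Finally, each $\xi_j$ lies strictly between the initial and final values of $z$. One of its two markers starts the cycle with an empty working set. That marker confines $z$ to its initial side of $\xi_j$ until some master solution has $z=\xi_j$. This accounts for $n$ distinct master problems before the last one, so there are at least $n+1=q$. ∎

**Theorem 6**

Let $d\ge1$ and $r\ge0$, let $q\ge2$ be even, and let $p\ge4dq$. There is a nondegenerate problem (1), with a starting point, such that

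a) there are $p$ blocks, each with at most $r+5$ variables and $2r+9$ constraints, and the Hessian is diagonal and positive definite,

b) every run of the method contains at least $2^{r(d-1)}q^d-1$ cycles having at least $q$ master problems each,

c) the data are rational, with encoding length polynomial in $p$ and $r$.

Proof:

Section 4 uses $3n+(d-1)(3q+1)+1\le4dq$ blocks. Add copies of $\min\{x^2\mid x\le1\}$, which affect nothing, to obtain $p$ blocks. This gives a).

Start at $g_0$. For small $\varepsilon$, Lemma 5 shows inductively that cycle $t$ ends close to $g_t$. The method cannot stop there if $t<L$. Otherwise that point would be the unique optimal solution, and a further cycle would not move it, contrary to Lemma 5. This gives b).

For c), the constants $z_i,\xi_j,\gamma_l,\delta$ and the coefficients of the $T_h$ can all be taken of polynomial length. It remains to choose $\varepsilon$. The possible sequences of working sets are determined by the signs of slacks and multipliers. These are evaluated at solutions of equality constrained master problems, and at solutions of equality constrained subproblems at those points or at $g_0$.

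By Cramer's rule, each such quantity is a quotient of integer polynomials in $\varepsilon$. Their coefficients are less than $2^\Lambda$ in absolute value, with $\Lambda$ polynomial in $p$ and $r$. A nonzero polynomial of this kind has no root in $(0,2^{-\Lambda})$. The possible sequences of working sets are therefore the same throughout that interval, and we may take $\varepsilon=2^{-\Lambda-1}$. ∎

**Corollary 7**

The inequalities (2) and (3) hold for all $d\ge1$, $m\ge9$ and $p\ge8d$.

Proof:

The upper bounds are Theorem 2. For the lower bounds, apply Theorem 6 with $r=\lfloor(m-9)/2\rfloor$ and with $q$ the largest even integer not exceeding $p/(4d)$. Then $q\ge p/(8d)$ and $L\ge\frac122^{r(d-1)}q^d$. ∎

With $q=2$ and $r=0$, Theorem 6 gives at least $2^d-1$ cycles for $8d$ blocks of at most five variables and nine constraints each.

The examples are badly scaled, and we make no claim about well-conditioned problems. For linear blocks with optimal bases and fixed $d$ and $m$, Theorem 2 gives $O(p^d)$ master problems; we have not determined whether that bound is attained. It does show that passing from Rosen's linear blocks to strictly convex ones increases the worst case by a factor of order at least $p$ when $m\ge9$.
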